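\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Sf}{\mathfrak S_m}
\newcommand{\Cf}{\mathfrak C}
\newcommand{\Ls}{\mathscr L}
\newcommand{\kb}{\mathbf k}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{M$^2$-Spectral Estimation: A Well-Posed Rational Estimator\\ Whose Order Does Not Grow with the Dimension}
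\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study covariance extension for $m$-variate stationary random fields on $\Z^d$, $d\ge2$, when the given lags generate the lattice. Zhu, Ferrante, Karlsson, and Zorzi obtained rational solutions by minimizing a $\tau$-divergence with an integer parameter $\nu\ge md/2+1$. For the white prior, these solutions have order $\nu$, measured in multiples of the lag set. We show that the growth with $d$ is needed for exact optimality but not for well-posedness. For every $\nu\ge1$ and $\eps>0$, we construct a rational estimator that matches all strictly feasible covariances exactly, depends on them real-analytically, and has divergence within $\eps$ of the infimum. For the white prior its order is at most $\nu+6$ if $m=1$, at most $\nu+10$ if $d\ge2m^2$, and at most $\nu+8m+2$ in general. In the other direction, let the lags form a cube or a ball of integer radius, and fix any bound on the numerator order. Then there are data for which a rational spectrum can be the unique minimizer of a rearrangement-invariant and unitarily invariant criterion, convex or not, only if its denominator has order at least $d/2$.
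\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the estimation of a multidimensional and multivariate (M$^2$) spectral density from finitely many covariances. One would like an estimator to reproduce the covariances, to stay close to a prior, and to vary continuously with the data. Its output should also be a rational function of low order, since the order determines the size of the resulting model. We ask how low the order can be when the dimension $d$ of the domain is large.

For $d=1$, the standard method is to minimize a divergence from the prior under the moment constraints \cite{BGL,Z15}. For $d\ge3$, the classical entropy functionals may lead to an optimal measure with a singular part, which need not be unique \cite{LM82,KLR,RKL16}. One can relax the moment constraints \cite{RKL18}, or change the divergence. Zhu, Ferrante, Karlsson, and Zorzi \cite{ZFKZ} took the second route. They proved that the $\tau$-divergence with $\tau=1-1/\nu$ has a rational minimizer when $\nu\ge md/2+1$, where $m$ is the number of channels. For a scalar problem that also involves generalized cepstral coefficients, Zhu and Zorzi established well-posedness for $\nu\ge d/2+1$ \cite{ZZa}. They later weakened the condition for existence to $\nu\ge d/2$, in order to obtain smaller realizations \cite{ZZb}. In these three works the order of the solution is proportional to $\nu$, and thus grows linearly with $d$.

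Our main result, Theorem~\ref{thm:main}, removes this growth. We fix any $\nu\ge1$ and replace the singular measure by a single rational term whose order is bounded in terms of $m$ alone. The resulting estimator is defined and real-analytic on all strictly feasible data, matches them exactly, and loses at most a prescribed $\eps>0$ in the divergence. The bound on the order does not depend on $\eps$. For instance, every scalar field admits such an estimator of order $7$ for the maximum entropy criterion. We assume that $d\ge2$, that the lags generate $\Z^d$, and that the prior is rational and positive definite with no poles on the torus.

Our second result, Theorem~\ref{thm:lower}, shows that $\eps$ cannot be taken equal to zero, even with a different divergence. For cubes and balls of lags, and numerators of any fixed order, every criterion that treats all frequencies and all channel directions alike needs a denominator of order $d/2$ on some data, if it is to have a unique rational minimizer there.

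There are two difficulties in the construction. First, if a polynomial $q\ge0$ has nondegenerate zeros, the normalized peaks $(t+q)^{-n}$ concentrate as $t\to0$ only when $n\ge d/2$. We put the mass on the small shells $\{q=t\}$ instead, for which a denominator quadratic in $q$ suffices. Second, local solutions cannot be glued by averaging the spectra, because orders add under sums. We choose few spectral lines continuously and average the polynomials that vanish on them. The representation of covariances by few lines is classical \cite{LM83}. Our continuous choice is the placing construction of polyhedral geometry \cite{DRS}, and the duality calculations follow \cite{Z15,ZFKZ}.

Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:problem} states the problem and the main result. Section~\ref{sec:duality} splits the data into a regular part and a remainder, and Section~\ref{sec:shell} approximates the remainder. The estimator is assembled in Section~\ref{sec:exact}. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:conclusions} concludes.

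\section{Background}\label{sec:background}

Let $\T^d=(\R/2\pi\Z)^d$, with normalized Lebesgue measure $\mu$. Unmarked integrals are over $\T^d$ with respect to $\mu$. The lag set $\Lambda\subset\Z^d$ is finite and satisfies $0\in\Lambda=-\Lambda$. We write $n\Lambda=\Lambda+\dots+\Lambda$ for the $n$-fold sumset, with $0\Lambda=\{0\}$. Let $\Pc_n$ be the real vector space of Hermitian $m\times m$ trigonometric polynomials with frequencies in $n\Lambda$, and let $\Tc_n$ be the corresponding space of real scalar polynomials. Their dimensions are $m^2|n\Lambda|$ and $|n\Lambda|$.

Let $\Sf$ be the set of bounded and coercive spectral densities, that is, measurable Hermitian functions $\Phi$ with $aI\le\Phi\le bI$ for some $b\ge a>0$. Given covariances $\Sigma=\{\Sigma_\kb\}_{\kb\in\Lambda}$, the moment equations read
\begin{equation}\label{eq:moments}
\Gamma(\Phi):=\Big\{\int e^{i\langle\kb,\theta\rangle}\Phi\Big\}_{\kb\in\Lambda}=\Sigma .
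\end{equation}
We identify $\Gamma(\Phi)$ with the functional $Q\mapsto\langle Q,\Gamma(\Phi)\rangle:=\int\tr(Q\Phi)$ on $\Pc_1$. The set of \emph{strictly feasible} data is $\Cf:=\Gamma(\Sf)$.

More generally, let $\Ec\ni I$ be a finite-dimensional real space of continuous Hermitian functions. Define $\Gamma_\Ec(\Phi)\in\Ec^*$ by $E\mapsto\int\tr(E\Phi)$, and put $\Cf_\Ec:=\Gamma_\Ec(\Sf)$. This convex cone is open, because $\Gamma_\Ec$ maps $\Ec$ isomorphically onto $\Ec^*$ and $\Phi+E\in\Sf$ for small $E\in\Ec$. Fej\'er smoothing shows that its closure contains the moments of every nonnegative matricial measure. We give $\Ec$ the supremum of the operator norm and $\Ec^*$ the dual norm.

A density has \emph{type} $(n',n)$ if it equals $A^{-1}B$, where $A\in\Pc_n$ is positive definite on $\T^d$ and $B$ is a matrix trigonometric polynomial with frequencies in $n'\Lambda$. It has \emph{order at most $n$} if it has type $(n,n)$.

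For an integer $\nu\ge1$, let $\varphi_\nu$ be the strictly convex function on $(0,\infty)$ with $\varphi_\nu(1)=0$ and $\varphi_\nu'(x)=\nu(1-x^{-1/\nu})$. The $\tau$-divergence from a prior $\Psi$, with $\tau=1-1/\nu$, is
\[
D_\nu(\Phi,\Psi):=\int\tr\varphi_\nu(\Psi^{-1/2}\Phi\Psi^{-1/2}).
\]
For $\nu=1$ it is the Itakura--Saito distance. For $Q\in\Pc_1$ set
\[
R_Q:=\nu\Psi^{-1}+Q,\qquad X_Q:=\nu^{-1}\Psi^{1/2}R_Q\Psi^{1/2},\qquad
\Ls:=\{Q\in\Pc_1: R_Q>0\text{ on }\T^d\}.
\]
The densities that arise in the dual analysis of \cite{ZFKZ} are
\begin{equation}\label{eq:PhiQ}
\Phi_Q:=\Psi^{1/2}X_Q^{-\nu}\Psi^{1/2}=\Psi(I+Q\Psi/\nu)^{-\nu},\qquad Q\in\Ls .
\end{equation}
For the white prior $\Psi=I$ they have type $(0,\nu)$.

\section{Problem formulation}\label{sec:problem}

We look for a continuous map that assigns to each $\Sigma\in\Cf$ a rational solution of \eqref{eq:moments} with low order and nearly minimal divergence. The next two assumptions are in force through Section~\ref{sec:exact}.

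\begin{assumption}\label{as:lags}
We have $d\ge2$, and $\Lambda$ generates the group $\Z^d$.
\end{assumption}

\begin{assumption}\label{as:prior}
The prior $\Psi$ is positive definite on $\T^d$, and its entries are ratios of trigonometric polynomials whose denominators do not vanish on $\T^d$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lags} and~\ref{as:prior} hold. Fix $\eps>0$ and positive integers $\nu$ and $\kappa$ with
\begin{equation}\label{eq:kappa}
|\kappa\Lambda|\ge\dim(\Pc_1+\R\Psi^{-1}).
\end{equation}
There is a real-analytic map $\Sigma\mapsto(Q,C,r)$ from $\Cf$ to $\Ls\times\Pc_\kappa\times\Tc_{2\kappa+1}$ such that, for every $\Sigma\in\Cf$, the density
\begin{equation}\label{eq:estimator}
\hat\Phi=\Psi(I+Q\Psi/\nu)^{-\nu}+\frac{C^2}{1+r^2}\in\Sf
\end{equation}
satisfies $\Gamma(\hat\Phi)=\Sigma$ and
\[
D_\nu(\hat\Phi,\Psi)\le\inf\{D_\nu(\Phi,\Psi):\Phi\in\Sf,\ \Gamma(\Phi)=\Sigma\}+\eps .
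\]
Condition \eqref{eq:kappa} always holds with $\kappa=2m$. It holds with $\kappa=2$ if $d\ge2m^2$, and with $\kappa=1$ if $m=1$ and $1/\Psi\in\Tc_1$.
\end{theorem}

For $\Psi=I$, the choice $A=(1+r^2)(I+Q/\nu)^\nu$ shows that $\hat\Phi$ has order at most $\nu+4\kappa+2$. This gives the three bounds in the abstract.

\begin{remark}
Suppose that $\nu$ is even and that $\Psi=W_\Psi W_\Psi^*$ with $W_\Psi$ rational and free of poles on $\T^d$. Then $\hat\Phi=WW^*$, where
\[
W=\Big[\,(I+\Psi Q/\nu)^{-\nu/2}W_\Psi\quad\ \frac{C}{r+i}\,\Big].
\]
Thus the estimator comes with an explicit rational shaping filter, in general noncausal, which has no poles on $\T^d$ and depends analytically on the data.
\end{remark}

\section{Duality analysis}\label{sec:duality}

We first bound the loss caused by adding a nonnegative term to \eqref{eq:PhiQ}.

\begin{lemma}\label{lem:gap}
Let $Q\in\Ls$ and let $\Delta\ge0$ be bounded. If $\Phi\in\Sf$ and $\Gamma(\Phi)=\Gamma(\Phi_Q+\Delta)$, then
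\[
D_\nu(\Phi_Q+\Delta,\Psi)\le D_\nu(\Phi,\Psi)+\int\tr(R_Q\Delta).
\]
\end{lemma}

\begin{proof}
The function $\varphi_\nu(x)-\nu x$ is decreasing, so monotonicity of eigenvalues gives
\[
D_\nu(\Phi_Q+\Delta,\Psi)\le D_\nu(\Phi_Q,\Psi)+\nu\int\tr(\Psi^{-1}\Delta).
\]
The function $\tr\varphi_\nu$ is convex on positive definite matrices. Its gradient at $X_Q^{-\nu}$ is $\nu(I-X_Q)=-\Psi^{1/2}Q\Psi^{1/2}$. Hence
\[
D_\nu(\Phi,\Psi)\ge D_\nu(\Phi_Q,\Psi)-\int\tr\big(Q(\Phi-\Phi_Q)\big)=D_\nu(\Phi_Q,\Psi)-\int\tr(Q\Delta).
\]
Subtracting proves the claim.
\end{proof}

\begin{proposition}\label{prop:split}
The map $Q\mapsto\Gamma(\Phi_Q)$ is a real-analytic diffeomorphism of $\Ls$ onto an open set. Moreover, there are maps $\Sigma\mapsto Q^0\in\Ls$ and $\Sigma\mapsto\Xi\in\Sf$ on $\Cf$, continuous in the uniform norm, such that
\begin{equation}\label{eq:split}
\Sigma=\Gamma(\Phi_{Q^0})+\Gamma(\Xi),\qquad\int\tr(R_{Q^0}\Xi)=\eps/2 .
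\end{equation}
\end{proposition}

\begin{proof}
Let $J(Q)=\frac{\nu}{\nu-1}\int\tr X_Q^{1-\nu}$ if $\nu\ge2$, and $J(Q)=-\int\log\det X_Q$ if $\nu=1$. This function is real-analytic on the open convex set $\Ls$, and $\nabla J=-\Gamma(\Phi_Q)$. For $0\ne H\in\Pc_1$, put $Y=\nu^{-1}\Psi^{1/2}H\Psi^{1/2}$. The second derivative of $J$ in the direction $H$ is
\[
\nu\sum_{j=1}^{\nu}\int\tr\big(X_Q^{-j}\,Y X_Q^{j-\nu-1}\,Y\big)>0 .
\]
So $\nabla J$ is injective with invertible derivative, and the first claim follows.

Next put $F(R)=\int\tr R^{-d}$ and $b(Q)=d^{-1}\log F(R_Q)$. On positive definite continuous functions, $F$ is convex and homogeneous of degree $-d$. Thus $F^{-1/d}$ is positive, homogeneous of degree one, and has convex superlevel sets. It is therefore concave, and $b$ is convex. Consider the problem
\begin{equation}\label{eq:dual}
\underset{Q\in\Ls}{\text{minimize}}\quad\langle Q,\Sigma\rangle+J(Q)+\tfrac{\eps}{2}\,b(Q).
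\end{equation}

Write $\Sigma=\Gamma(\Phi_0)$ with $\Phi_0\in\Sf$ and $\Phi_0\ge aI$, $a>0$. For $Q\in\Ls$,
\[
\langle Q,\Sigma\rangle\ge a\int\tr R_Q-O(1)\ge a\int\tr|Q|-O(1).
\]
Both $J$ and $b$ are bounded below by a negative multiple of $\log(2+\|Q\|)$. Hence the objective tends to infinity with $\|Q\|$.

Now let $Q_l\in\Ls$ tend to $\bar Q\in\partial\Ls$. There are a point $x$ and a unit vector $v$ with $v^*R_{\bar Q}(x)v=0$. The function $v^*R_{\bar Q}v$ is smooth and nonnegative, so it is $O(|\theta-x|^2)$. Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\int\tr R_{Q_l}^{-n}\ge\int(v^*R_{Q_l}v)^{-n}\longrightarrow\infty\qquad\text{whenever }n\ge d/2 .
\end{equation}
In particular $b(Q_l)\to\infty$. Therefore \eqref{eq:dual} has a unique minimizer $Q^0\in\Ls$. The Hessian is positive definite, so $Q^0$ is continuous in $\Sigma$ by the implicit function theorem. Set
\[
\Xi=\frac{\eps}{2}\,\frac{R_{Q^0}^{-d-1}}{F(R_{Q^0})}.
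\]
The first identity in \eqref{eq:split} is the stationarity condition, and the second is immediate.
\end{proof}

\section{Replacing the singular measure: spectral lines and shells}\label{sec:shell}

The remainder $\Xi$ plays the role of the singular measure, and its order still grows with $d$. The next result replaces it, approximately, by a term of bounded order.

\begin{proposition}\label{prop:approx}
Let $\Ec\ni I$ be a real space of continuous Hermitian functions, of dimension $p\le|\kappa\Lambda|$. Let $\Omega$ be an open subset of a Euclidean space, and let $c:\Omega\to\Cf_\Ec$ and $\eta:\Omega\to(0,\infty)$ be continuous. Then there is a continuous map $\omega\mapsto(C_\omega,r_\omega)\in\Pc_\kappa\times\Tc_{2\kappa+1}$ such that
\begin{equation}\label{eq:approx}
\Big\|\Gamma_\Ec\Big(\frac{C_\omega^2}{1+r_\omega^2}\Big)-c(\omega)\Big\|<\eta(\omega)\qquad\text{for all }\omega\in\Omega .
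\end{equation}
\end{proposition}

The proof occupies three subsections.

\subsection{A continuous choice of spectral lines}

We fix distinct points $x_j\in\T^d$ and unit vectors $v_j\in\mathbb C^m$, $j\ge1$, with two properties. The pairs $(x_j,v_j)$ are dense in the product of $\T^d$ and the unit sphere. The evaluations at any $p$ or fewer of the $x_j$ are linearly independent on $\Tc_\kappa$.

Such a sequence can be chosen inductively. For each set of at most $p-1$ earlier points, pick a nonzero element of $\Tc_\kappa$ vanishing on it. Take the next point different from the earlier ones and outside the zero sets of these finitely many polynomials. The excluded set is nowhere dense, so the next pair can be placed in any prescribed member of a countable base.

Define $\gamma_j\in\Ec^*$ by $\gamma_j(E)=v_j^*E(x_j)v_j$. It is the moment functional of a spectral line at $x_j$, and $\|\gamma_j\|\le1$.

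\begin{lemma}\label{lem:lines}
There are continuous functions $w_j:\Cf_\Ec\to[0,\infty)$ such that $c=\sum_jw_j(c)\gamma_j$ for all $c\in\Cf_\Ec$. At each $c$, at most $p$ of them are nonzero. On some neighborhood of each $c$, all but finitely many vanish identically.
\end{lemma}

\begin{proof}
Let $\Kc_N$ be the convex cone generated by $\gamma_1,\dots,\gamma_N$, with $\Kc_0=\{0\}$. By induction on $N$, we define continuous nonnegative weights on $\Kc_N$ such that $c=\sum_{j\le N}w_j(c)\gamma_j$ and the $\gamma_j$ with $w_j(c)>0$ are linearly independent.

For $c\in\Kc_{N+1}$, let $t(c)$ be the least $t\ge0$ with $c-t\gamma_{N+1}\in\Kc_N$. Describe $\Kc_N$ by finitely many homogeneous linear inequalities $\lambda_i\ge0$. Then $t(c)$ is the maximum of $0$ and of the ratios $\lambda_i(c)/\lambda_i(\gamma_{N+1})$ with $\lambda_i(\gamma_{N+1})<0$, so $t$ is continuous. Put $c'=c-t(c)\gamma_{N+1}$, and set
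\[
w_{N+1}(c)=t(c),\qquad w_j(c)=w_j(c')\quad(j\le N).
\]
This leaves the weights on $\Kc_N$ unchanged. Suppose that $t(c)>0$ and that $\gamma_{N+1}$ lies in the span of the $\gamma_j$ with $w_j(c')>0$. Then $c'+s\gamma_{N+1}\in\Kc_N$ for small $s>0$, contrary to the minimality of $t(c)$. Thus independence is preserved.

It remains to show that every $c\in\Cf_\Ec$ is interior to some $\Kc_N$. If $\gamma_j(E)\ge0$ for all $j$, then $E\ge0$ by density. By separation, the closure of the convex cone $\Kc=\bigcup_N\Kc_N$ contains $\Cf_\Ec$. Since $\Cf_\Ec$ is open, it lies in the interior of $\Kc$. Choose a simplex in $\Kc$ with $c$ in its interior. Its vertices lie in a single $\Kc_N$.
\end{proof}

\subsection{Concentration on a shell}

For $0<t<1$ define
\[
H_t(y):=t^{1-d/2}\cdot\frac1\pi\,\frac{t^{d+1}}{(y-t)^2+t^{2d+2}},\qquad y\in\R .
\]
The second factor is a Cauchy probability density centered at $t$. Hence
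\begin{equation}\label{eq:kernel}
\int_\R H_t\dd y=t^{1-d/2},\qquad\int_{|y-t|>t^2}H_t\dd y\le t^{d/2},\qquad\lim_{t\to0}\,\sup_{y\ge y_0}H_t(y)=0\quad(y_0>0).
\end{equation}

\begin{lemma}\label{lem:shell}
There is a constant $\beta_d>0$ with the following property. Let $q_l\to q$ be nonnegative elements of some $\Tc_n$, let $t_l\to0$, and let $x$ be a zero of $q$ with $\nabla^2q(x)>0$. For every sufficiently small ball $B$ centered at $x$, the sequence $\int_BH_{t_l}(q_l)\dd\mu$ is bounded. If also $q_l(x)=0$ for all large $l$, it converges to $\beta_d(\det\nabla^2q(x))^{-1/2}$.
\end{lemma}

\begin{proof}
Take $B$ closed and so small that, for some $\lambda>0$ and all large $l$, we have $\nabla^2q_l\ge\lambda I$ on $B$. The minimizer $z_l$ of $q_l$ on $B$ tends to $x$, and $b_l:=q_l(z_l)$ lies in $[0,q_l(x)]$. There is $y_0>0$ such that $q_l-b_l>y_0$ on $\partial B$ for large $l$.

For a unit vector $\xi\in\R^d$ and $0<y\le y_0$, the equation $q_l(z_l+s\xi)-b_l=y$ has exactly one solution $s>0$ with $z_l+s\xi\in B$. It satisfies $s\le\sqrt{2y/\lambda}$. With $h=\xi^\top\nabla^2q_l(z_l)\xi$, Taylor's formula gives
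\[
y=\tfrac12hs^2(1+O(s)),\qquad\partial y/\partial s=hs(1+O(s)),
\]
uniformly in $l$ and $\xi$. Decrease $y_0$ if necessary and use polar coordinates about $z_l$. The image of $\mu|_B$ under $q_l-b_l$ then has, on $(0,y_0]$, the density
\[
f_l(y)=(2\pi)^{-d}\int_{|\xi|=1}s^{d-1}\frac{\partial s}{\partial y}\dd\xi
=\frac{\beta_d\,y^{d/2-1}}{\sqrt{\det\nabla^2q_l(z_l)}}\,\big(1+O(\sqrt y)\big).
\]
The leading term is the one for an exact quadratic form, obtained by differentiating the volume of an ellipsoid. In particular $\beta_d$ depends only on $d$.

Since $d\ge2$, the $f_l$ are uniformly bounded. By \eqref{eq:kernel},
\[
\int_BH_{t_l}(q_l)\dd\mu=\int_{y>0,\ |y+b_l-t_l|\le t_l^2}H_{t_l}(y+b_l)f_l(y)\dd y+o(1).
\]
In the last integral $y\le2t_l$, so $f_l(y)=O(t_l^{d/2-1})$ and the integral is bounded. If $q_l(x)=0$, then $b_l=0$ and $y=t_l(1+O(t_l))$ on the domain of integration. The limit now follows from \eqref{eq:kernel}.
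\end{proof}

\subsection{Proof of Proposition~\ref{prop:approx}}

We first discard the smallest weights. Put
\[
u_j(\omega):=\max\{0,\ w_j(c(\omega))-\eta(\omega)/(2p)\}.
\]
At most $p$ weights are nonzero, so
\begin{equation}\label{eq:trunc}
\Big\|c(\omega)-\sum_ju_j(\omega)\gamma_j\Big\|\le\eta(\omega)/2 .
\end{equation}
By Lemma~\ref{lem:lines}, each $\omega_0$ has a neighborhood on which $u_j=0$ for every $j$ with $w_j(c(\omega_0))=0$. We can therefore find a locally finite continuous partition of unity $\{\chi_\alpha\}$ on $\Omega$, and index sets $S_\alpha$ with $1\le|S_\alpha|\le p$, such that
\begin{equation}\label{eq:active}
\chi_\alpha(\omega)>0\ \text{ and }\ u_j(\omega)>0\quad\Longrightarrow\quad j\in S_\alpha .
\end{equation}
For $j\in S_\alpha$ choose $\ell_{\alpha j}\in\Tc_\kappa$ with $\ell_{\alpha j}(x_i)=\delta_{ij}$ for all $i\in S_\alpha$. After adding $1-\sum_j\ell_{\alpha j}$ to one of them, we may assume that $\sum_j\ell_{\alpha j}=1$.

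\emph{The denominator.} Let $\rho(\theta)=\sum_{\kb\in\Lambda}(1-\cos\langle\kb,\theta\rangle)$. By Assumption~\ref{as:lags}, $\rho$ vanishes only at the origin, and $\nabla^2\rho(0)>0$. Define elements of $\Tc_{2\kappa+1}$ by
\[
q^\alpha(\theta):=\sum_{j\in S_\alpha}\ell_{\alpha j}(\theta)^2\rho(\theta-x_j),\qquad q_\omega:=\sum_\alpha\chi_\alpha(\omega)\,q^\alpha .
\]
The $\ell_{\alpha j}$ have no common zero, so the zeros of $q^\alpha\ge0$ are exactly the $x_j$ with $j\in S_\alpha$. At such a point every summand has a positive semidefinite Hessian, and the $j$th has Hessian $\nabla^2\rho(0)$. Consequently, the zeros of $q_\omega\ge0$ are the $x_j$ whose index lies in every $S_\alpha$ with $\chi_\alpha(\omega)>0$, and the Hessian is positive definite at each of them. By \eqref{eq:active}, they include all $x_j$ with $u_j(\omega)>0$.

\emph{The numerator.} Define an element of $\Pc_\kappa$ by
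\[
N_\omega:=\sum_\alpha\chi_\alpha(\omega)\sum_{j\in S_\alpha}\Big(\frac{u_j(\omega)}{\beta_d}\Big)^{1/2}\big|\det\nabla^2q_\omega(x_j)\big|^{1/4}\,\ell_{\alpha j}\,v_jv_j^* .
\]
Both $q_\omega$ and $N_\omega$ are continuous in $\omega$. At every zero $x_j$ of $q_\omega$,
\begin{equation}\label{eq:values}
N_\omega(x_j)^2=u_j(\omega)\,\beta_d^{-1}\big(\det\nabla^2q_\omega(x_j)\big)^{1/2}\,v_jv_j^* .
\end{equation}

\emph{The limit.} Set $\Delta_{\omega,t}:=H_t(q_\omega)N_\omega^2$. We claim that
\begin{equation}\label{eq:limit}
\Gamma_\Ec(\Delta_{\omega_l,t_l})\longrightarrow\sum_ju_j(\omega)\gamma_j\qquad\text{whenever }\omega_l\to\omega\in\Omega,\ t_l\to0 .
\end{equation}
By \eqref{eq:kernel}, $H_{t_l}(q_{\omega_l})\to0$ uniformly outside any neighborhood of the zeros of $q_\omega$. Its mass near each zero is bounded by Lemma~\ref{lem:shell}, and $N_{\omega_l}\to N_\omega$ uniformly. A zero $x_j$ with $u_j(\omega)=0$ thus contributes nothing to the limit, since $N_\omega(x_j)=0$. If $u_j(\omega)>0$, then $u_j(\omega_l)>0$ and hence $q_{\omega_l}(x_j)=0$ for large $l$. By Lemma~\ref{lem:shell} and \eqref{eq:values}, this zero contributes $u_j(\omega)\gamma_j$. This proves \eqref{eq:limit}.

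By \eqref{eq:trunc} and \eqref{eq:limit}, each point of $\Omega$ has a neighborhood $U$ and a number $t_U\in(0,1)$ such that
\[
\|\Gamma_\Ec(\Delta_{\omega,t})-c(\omega)\|<\eta(\omega)\qquad\text{for }\omega\in U,\ 0<t\le t_U .
\]
Average the numbers $t_U$ by a subordinate partition of unity. This gives a continuous function $t=t(\omega)>0$ that, at each $\omega$, is at most $t_U$ for some $U\ni\omega$. Finally put
\[
r_\omega=t^{-d-1}(q_\omega-t),\qquad C_\omega=\pi^{-1/2}\,t^{-3d/4}N_\omega .
\]
Then $C_\omega^2/(1+r_\omega^2)=\Delta_{\omega,t}$, and \eqref{eq:approx} follows.\qed

\section{Exact matching and analytic dependence}\label{sec:exact}

The approximation error can be absorbed by moving $Q$, since $Q^0$ is an interior point.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Ec=\Pc_1+\R\Psi^{-1}$, so that $R_Q\in\Ec$ for all $Q\in\Pc_1$. Let $\mathcal U$ be the set of pairs $(\Sigma,c)\in\Cf\times\Ec^*$ for which some $Q\in\Ls$ satisfies
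\begin{equation}\label{eq:U}
\Gamma(\Phi_Q)=\Sigma-c|_{\Pc_1},\qquad c(R_Q)<\eps .
\end{equation}
By the first part of Proposition~\ref{prop:split}, $\mathcal U$ is open, and $Q$ is unique and real-analytic in $(\Sigma,c)$. By the second part, $\mathcal U$ contains the graph of the continuous map $c(\Sigma):=\Gamma_\Ec(\Xi)\in\Cf_\Ec$.

Apply Proposition~\ref{prop:approx} with $\Omega=\Cf$, taking $\eta(\Sigma)$ to be the distance from $(\Sigma,c(\Sigma))$ to the complement of $\mathcal U$ in $\Pc_1^*\times\Ec^*$. We obtain a continuous map $\Sigma\mapsto(C,r)$ whose graph lies in the open set
\[
\mathcal O:=\Big\{(\Sigma,C,r):\Big(\Sigma,\ \Gamma_\Ec\Big(\frac{C^2}{1+r^2}\Big)\Big)\in\mathcal U\Big\}.
\]
By Whitney's theorem (Theorem~\ref{thm:cited}(a)), there is a real-analytic map whose graph also lies in $\mathcal O$. For this map, define $Q$ by \eqref{eq:U} with $c=\Gamma_\Ec(C^2/(1+r^2))$. The latter expression is real-analytic in $(C,r)$, so $Q$ is real-analytic in $\Sigma$. The equation in \eqref{eq:U} says that $\Gamma(\hat\Phi)=\Sigma$. The inequality, together with Lemma~\ref{lem:gap}, gives the bound on the divergence.

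It remains to check the values of $\kappa$. We have $\dim\Ec\le m^2|\Lambda|+1$, and $\dim\Ec=|\Lambda|$ if $m=1$ and $1/\Psi\in\Tc_1$. In the latter case $\kappa=1$ is admissible. In general $|\Lambda|\ge2d+1$, so Theorem~\ref{thm:cited}(b) gives
\[
|\kappa\Lambda|>\frac{|\Lambda|}{2}\binom{d+\kappa-1}{d}.
\]
Thus \eqref{eq:kappa} holds when the binomial coefficient is at least $2m^2$. For $\kappa=2$ it equals $d+1$. For $\kappa=2m$ it is at least $\binom{2m+1}{2}>2m^2$.
\end{proof}

\section{Concerning exact minimizers}\label{sec:lower}

Call a function $\mathcal D:\Sf\to\R\cup\{+\infty\}$ an \emph{invariant criterion} if
\[
\mathcal D\big(U(\Phi\circ T)U^*\big)=\mathcal D(\Phi)
\]
for every constant unitary matrix $U$ and every invertible measure-preserving map $T$ of $\T^d$. Examples are $\int\tr F(\Phi)$ for any continuous $F:(0,\infty)\to\R$, and any function of several such integrals. In particular, all $D_\nu(\cdot,I)$ are invariant. Convexity is not required, and in the next theorem the criterion may depend on the data.

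\begin{theorem}\label{thm:lower}
Suppose that $\Lambda$ is invariant under permutations and sign changes of the coordinates, and that $(L,0,\dots,0)\in\Lambda\subset[-L,L]^d$ for some integer $L\ge1$. For every $m$ and $n'$ there is $\Sigma\in\Cf$ with the following property. If a density of type $(n',n)$ is the unique minimizer of an invariant criterion over $\{\Phi\in\Sf:\Gamma(\Phi)=\Sigma\}$, then $n\ge d/2$.
\end{theorem}

We shall use covariances that are multiples of $I$. Unitary invariance then forces a unique minimizer to have the form $\phi I$. Taking traces in $\phi A=B$ shows that the scalar function $\phi$ also has type $(n',n)$. Moreover, $\phi$ is \emph{rigid}: if $T$ is invertible and measure-preserving and $\Gamma(\phi\circ T)=\Gamma(\phi)$, then $\phi\circ T=\phi$ almost everywhere. It therefore suffices to take $m=1$ and prove the bound for rigid solutions.

\subsection{Monotonicity of rigid solutions}

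Let $G$ be the finite group of maps of $\T^d$ generated by coordinate permutations, sign changes, and translations by $(2\pi/L)\Z^d$. It preserves $\mu$ and each $\Tc_n$. The images of the chamber
\[
\mathcal F:=\{0<\theta_1<\dots<\theta_d<\pi/L\}
\]
under the elements of $G$ are disjoint, and their closures cover $\T^d$. Let $\Vc$ be the space of $G$-invariant elements of $\Tc_1$. Each of them is a symmetric function of the variables
\[
y_j:=1-\cos L\theta_j\in[0,2]
\]
and is affine in each $y_j$. The space $\Vc$ contains $1$ and $u:=y_1+\dots+y_d$.

The next lemma is a version, with moment constraints, of the principle that unique optimizers among rearrangements are monotone functions of a multiplier; compare \cite{Burton}.

\begin{lemma}\label{lem:monotone}
Let $\phi$ be a continuous rigid density with the same moments as some $G$-invariant measure. Then $\phi$ is $G$-invariant, and there is a nonconstant $P\in\Vc$ such that
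\begin{equation}\label{eq:monotone}
P(x)<P(x')\quad\Longrightarrow\quad\phi(x)\ge\phi(x').
\end{equation}
\end{lemma}

\begin{proof}
For $g\in G$, the density $\phi\circ g$ has the same moments as $\phi$, so it equals $\phi$. Let $f$ be a vector function whose entries form a basis of the zero-mean elements of $\Vc$, and put
\[
h(x,x'):=\big(\phi(x')-\phi(x)\big)\big(f(x)-f(x')\big).
\]
If $0$ is not interior to the convex hull of the values of $h$, there is $\xi\ne0$ with $\xi^\top h\ge0$ everywhere. Then $P=\xi^\top f$ satisfies \eqref{eq:monotone}.

Otherwise, $0$ is interior to the convex hull of finitely many nonzero values $h(z_i,z_i')$. This property is stable under small perturbations. Since $h$ is continuous and $G$-invariant in each argument, we may assume that all the points $z_i,z_i'$ are distinct and lie in $\mathcal F$. Put $h_i(\zeta)=h(z_i+\zeta,z_i'+\zeta)$. For a small enough ball $B$ about the origin, the sets $z_i+B$ and $z_i'+B$ are pairwise disjoint subsets of $\mathcal F$, no $h_i$ vanishes on $B$, and
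\[
\sum_i\lambda_i\int_Bh_i\dd\mu=0
\]
for some probability vector $(\lambda_i)$. By Lyapunov's theorem (Theorem~\ref{thm:cited}(c)), there are Borel sets $E_i\subset B$ with $\mu(E_i)=\lambda_i\mu(B)$ and $\int_{E_i}h_i\dd\mu=\lambda_i\int_Bh_i\dd\mu$.

Let $T$ exchange $g(z_i+\zeta)$ and $g(z_i'+\zeta)$ for all $i$, $\zeta\in E_i$, and $g\in G$, and fix all other points. Then $\phi\circ T$ is $G$-invariant and
\[
\int f\,(\phi\circ T-\phi)=|G|\sum_i\int_{E_i}h_i\dd\mu=0 .
\]
So $\phi\circ T$ and $\phi$ have the same integrals against $\Vc$. By averaging over $G$, they have the same integrals against $\Tc_1$. They differ on a set of positive measure, which contradicts rigidity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The data.} An element of $\Vc$ is nonnegative if and only if it is nonnegative on the finite grid $(\pi/L)\Z^d/2\pi\Z^d$, where $y\in\{0,2\}^d$. The nonnegative elements thus form a pointed polyhedral cone $\Vc_+$. Every $P\in\Vc$ can be written as
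\[
P=P(0)+a_Pu+(\text{terms containing at least two distinct }y_j).
\]
Express $u$ as a sum of elements on extreme rays of $\Vc_+$. All summands vanish at the origin, and at least one of them, say $q$, has $a_q>0$. Rescale it so that $\max q=1$, and let $Z$ be the set of its zeros on the grid. If $P\in\Vc_+$ vanishes on $Z$, then $q-\lambda P\in\Vc_+$ for small $\lambda>0$. By extremality, $P$ is then a multiple of $q$.

The higher terms above are $O(u^2)$. Hence there is $\delta\in(0,1)$ such that every $P\in\Vc$ close enough to $q$ satisfies
\begin{equation}\label{eq:local}
P(\theta)>P(0)+\tfrac12a_Pu(\theta)\qquad\text{whenever }0<u(\theta)\le\delta .
\end{equation}
Choose a $G$-invariant probability measure $\sigma$ with support exactly $Z$ and $\int u\dd\sigma<\delta/2$. This is done by putting most of the mass on the orbit of the origin. For $0<s<1$, let $\Sigma^s$ be the moments of $(1-s)\sigma+s\mu$. Since $\Cf$ is open and convex, contains $\Gamma(1)$, and has the moments of $\sigma$ in its closure, we have $\Sigma^s\in\Cf$.

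We show that $\Sigma^s$ has the required property for all small $s$. If not, there are $s_l\to0$ and rigid solutions $\phi_l$ for $\Sigma^{s_l}$, all of type $(n',n)$ for some $n<d/2$. Let $P_l$ be given by Lemma~\ref{lem:monotone}, normalized by $\min P_l=0$ and $\max P_l=1$. Passing to a subsequence, we have $P_l\to P\in\Vc_+$.

\emph{The limit multiplier.} For $0<t\le1$ let $M_l(t)$ be the maximum of $\phi_l$ on $\{P_l\ge t\}$. By \eqref{eq:monotone},
\[
M_l(t)\int_{\{P_l<t\}}q\dd\mu\le\int q\,\phi_l=s_l\int q .
\]
For large $l$, the set $\{P_l<t\}$ contains the nonempty open set $\{P<t/2\}$. Also $q>0$ almost everywhere. Hence $M_l(t)\to0$ for each $t$. Moreover,
\[
(1-s_l)\int P_l\dd\sigma\le\int P_l\,\phi_l\le t+M_l(t).
\]
Letting $l\to\infty$ and then $t\to0$ shows that $P$ vanishes on $Z$. Thus $P=q$.

\emph{The mass near the origin.} Write $\phi_l=B_l/A_l$ with $0<A_l\in\Tc_n$ and $B_l\in\Tc_{n'}$. Averaging the identity $A_l\phi_l=B_l$ over $G$, we may assume that $A_l$ and $B_l$ are invariant. On the first coordinate axis they are then polynomials in $y_1$ of degrees at most $n$ and $n'$. On that axis, write $\phi_l=g_l(y_1)$ and note that $P_l=P_l(0)+a_{P_l}y_1$.

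For large $l$ we have $a_{P_l}\ge a_q/2>0$. So $g_l$ is nonincreasing on $[0,2]$, and $g_l(1)\le M_l(a_q/2)\to0$. If $0<u(\theta)\le\delta$, then \eqref{eq:monotone}, \eqref{eq:local}, and Lemma~\ref{lem:rational} in the Appendix give
\[
\phi_l(\theta)\le g_l\big(u(\theta)/2\big)\le8^{n+n'}\big(2/u(\theta)\big)^n\,g_l(1).
\]
The function $u$ has finitely many zeros, all nondegenerate, and $2n<d$. Hence $u^{-n}$ is integrable, and $\int_{\{u\le\delta\}}\phi_l\dd\mu\to0$. On the other hand,
\[
\int_{\{u>\delta\}}\phi_l\dd\mu\le\frac1\delta\int u\,\phi_l\longrightarrow\frac1\delta\int u\dd\sigma<\frac12 .
\]
This contradicts $\int\phi_l=1$.\qed

\begin{remark}\label{rem:sharp}
The bound is attained by $D_\nu(\cdot,I)$ with $\nu=\lceil d/2\rceil$, which is the threshold found in \cite{ZZb} for a related scalar problem. Indeed, let $\eps\to0$ in \eqref{eq:dual}. The minimizers $Q^0$ stay bounded, and $\int\tr\Phi_{Q^0}\le\tr\Sigma_0$. By \eqref{eq:fatou} with $n=\nu$, any limit point $Q$ lies in $\Ls$. Along the corresponding subsequence $\Xi\to0$, so $\Gamma(\Phi_Q)=\Sigma$. The density $\Phi_Q$ has type $(0,\nu)$, and it is the unique minimizer by Lemma~\ref{lem:gap} and strict convexity.
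\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have compared exact and approximate optimality in M$^2$ rational covariance extension. For the symmetric lag sets of Theorem~\ref{thm:lower} and numerators of bounded order, the best worst-case denominator order among unique minimizers of invariant criteria is $\lceil d/2\rceil$. If an arbitrarily small loss in the $\tau$-divergence is accepted, exact matching and real-analytic dependence on the data are possible at an order that does not grow with $d$.

The estimator depends on auxiliary choices, and we give no bound on its numerical conditioning. Nor do we claim that the constants are optimal: in the scalar case, order $7$ improves on $\lceil d/2\rceil$ only for $d\ge15$. We leave open whether a continuous estimator can have order bounded independently of both $d$ and $m$.

\appendix
\section{Ancillary results}

\begin{theorem}\label{thm:cited}
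The following results are known.
\begin{enumerate}
\item[(a)] \textup{(Whitney \cite{Whitney})} Let $\Omega\subset\R^N$ be open, and let $f:\Omega\to\R^{N'}$ and $\eta:\Omega\to(0,\infty)$ be continuous. There is a real-analytic $g:\Omega\to\R^{N'}$ with $|f-g|<\eta$ on $\Omega$.
\item[(b)] \textup{(Matolcsi and Ruzsa \cite{MR})} If a finite set $\Lambda\subset\R^d$ lies in no affine hyperplane, then for every integer $\kappa\ge1$,
\[
|\kappa\Lambda|\ge\Big(|\Lambda|-\frac{(\kappa-1)d}{\kappa}\Big)\binom{d+\kappa-1}{d}.
\]
\item[(c)] \textup{(Lyapunov; see \cite{Rudin})} The range of a finite nonatomic measure with values in $\R^N$ is convex.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:rational}
Let $A$ and $B$ be real polynomials of degrees at most $n$ and $n'$, both positive on $[0,2]$. If $g=B/A$ is nonincreasing on $[0,2]$, then $g(y)\le8^{n+n'}y^{-n}g(1)$ for $0<y\le1$.
\end{lemma}

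\begin{proof}
Let $f$ be a real polynomial of degree at most $j$, and let $\mathcal I\subset[0,2]$ be an interval. The extremal property of Chebyshev polynomials gives $\max_{[0,2]}|f|\le(8/|\mathcal I|)^j\max_{\mathcal I}|f|$. We have $g(y)A\le B$ on $[0,y]$ and $B\le g(1)A$ on $[1,2]$. Therefore
\[
g(y)\max_{[0,y]}A\le\max_{[0,2]}B\le8^{n'}\max_{[1,2]}B\le8^{n'}g(1)\max_{[0,2]}A\le8^{n'}g(1)\Big(\frac8y\Big)^n\max_{[0,y]}A .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Burton} G.~R. Burton, \emph{Rearrangements of functions, maximization of convex functionals, and vortex rings}, Math. Ann., 276 (1987), pp.~225--253.

\bibitem{BGL} C.~I. Byrnes, S.~V. Gusev, and A.~Lindquist, \emph{A convex optimization approach to the rational covariance extension problem}, SIAM J. Control Optim., 37 (1998), pp.~211--229.

\bibitem{DRS} J.~A. De~Loera, J.~Rambau, and F.~Santos, \emph{Triangulations: Structures for Algorithms and Applications}, Springer, 2010.

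\bibitem{KLR} J.~Karlsson, A.~Lindquist, and A.~Ringh, \emph{The multidimensional moment problem with complexity constraint}, Integral Equations Operator Theory, 84 (2016), pp.~395--418.

\bibitem{LM82} S.~W. Lang and J.~H. McClellan, \emph{Multidimensional MEM spectral estimation}, IEEE Trans. Acoust. Speech Signal Process., 30 (1982), pp.~880--887.

\bibitem{LM83} S.~W. Lang and J.~H. McClellan, \emph{Spectral estimation for sensor arrays}, IEEE Trans. Acoust. Speech Signal Process., 31 (1983), pp.~349--358.

\bibitem{MR} M.~Matolcsi and I.~Z. Ruzsa, \emph{Sumsets and the convex hull}, in Additive Number Theory, Springer, 2010, pp.~221--227.

\bibitem{RKL16} A.~Ringh, J.~Karlsson, and A.~Lindquist, \emph{Multidimensional rational covariance extension with applications to spectral estimation and image compression}, SIAM J. Control Optim., 54 (2016), pp.~1950--1982.

\bibitem{RKL18} A.~Ringh, J.~Karlsson, and A.~Lindquist, \emph{Multidimensional rational covariance extension with approximate covariance matching}, SIAM J. Control Optim., 56 (2018); arXiv:1704.08326.

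\bibitem{Rudin} W.~Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, 1991.

\bibitem{Whitney} H.~Whitney, \emph{Analytic extensions of differentiable functions defined in closed sets}, Trans. Amer. Math. Soc., 36 (1934), pp.~63--89.

\bibitem{ZFKZ} B.~Zhu, A.~Ferrante, J.~Karlsson, and M.~Zorzi, \emph{M$^2$-spectral estimation: A flexible approach ensuring rational solutions}, SIAM J. Control Optim., 59 (2021); arXiv:2004.14778.

\bibitem{ZZa} B.~Zhu and M.~Zorzi, \emph{A well-posed multidimensional rational covariance and generalized cepstral extension problem}, SIAM J. Control Optim., 61 (2023); arXiv:2110.06425.

\bibitem{ZZb} B.~Zhu and M.~Zorzi, \emph{A weaker regularity condition for the multidimensional $\nu$-moment problem}, IEEE Control Syst. Lett., 7 (2023).

\bibitem{Z15} M.~Zorzi, \emph{Multivariate spectral estimation based on the concept of optimal prediction}, IEEE Trans. Automat. Control, 60 (2015); arXiv:1402.0069.

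\end{thebibliography}

\end{document}
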